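\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{RK}{Remark}[section]
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\DA}{\mathrm{DA}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\RE}{Re}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}
\title{Trading Flexibility Between Electricity Markets: A Counterexample to
Convergence and a Short Proof for a Modified Mechanism}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Neighboring electricity markets can trade flexibility by repeatedly exchanging
prices and phase angles along their tie-lines. The main theorem of Khazaei,
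Eksin, Khatami and Garcia (arXiv:2202.13720) asserts that one such mechanism
converges to a Nash equilibrium whenever costs are strictly convex and every
market is self-sufficient. We show that this theorem is false as stated. On a
three-bus network with quadratic costs and no congestion, a tie-line flow
oscillates forever, for every admissible step-size sequence and every
sufficiently small shortfall. We then prove two replacements. First, if the
iterates and the capacity prices of the original mechanism do converge, the
limit is a Nash equilibrium. Second, a modified mechanism converges from every
starting point to a Nash equilibrium of the original game, provided that costs
are convex and some dispatch meets the constraints of all areas and the
tie-line capacity margins. The modification keeps the averaging rule but
changes the local problem and the capacity price. It is an instance of relaxed
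Peaceman--Rachford splitting, and its short convergence proof is given in full.
\end{abstract}

\begin{IEEEkeywords}
Market coupling, flexibility trading, Nash equilibrium, counterexample,
operator splitting.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{O}{perators} of interconnected electricity markets can lower the
cost of intraday imbalances by adjusting the flows on their tie-lines. Khazaei,
Eksin, Khatami and Garcia \cite{KEKG} proposed a decentralized way to agree on
these adjustments. In each round, every operator clears its own market against
the prices and angles quoted by its neighbors, and then moves its own quotes a
small step toward the result. Their main result, \cite[Theorem~1]{KEKG}, states
that (a) the quotes converge and (b) the limit is a Nash equilibrium of the
intraday market coupling game.

This paper began as a search for a simpler proof of that theorem. No proof at
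full strength can exist, because part (a) is false. We give a counterexample,
prove the conditional form of part (b), and prove both parts for a modified
mechanism.

\subsection{Literature Review}

The mechanism of \cite{KEKG} follows a deterministic one in \cite{GKES}, about
which we make no claim. Exchanging boundary prices and angles goes back to the
decomposition methods of Conejo, Nogales and Prieto \cite{CNP} and of Bakirtzis
and Biskas \cite{BB}. It is recognized in \cite{CNP} that decomposed steps may
need a correction to converge even locally. That averaged best replies can
cycle in games has been known since Shapley \cite{Shapley}. We know of no
earlier counterexample to \cite[Theorem~1]{KEKG}, and of no argument for it
other than the original one.

The tools behind our modified mechanism are classical. It is a relaxed form of
the splitting method of Lions and Mercier \cite{LM}; see also \cite{EB} and
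\cite[Algorithm~1]{DY}. Its convergence proof is the standard
Krasnosel'ski\u{\i}--Mann argument \cite{Groetsch,DY}. Quadratic penalties were
used for multi-area dispatch by Kim and Baldick \cite{KB}. The closest earlier
scheme is the message passing method of Kraning, Chu, Lavaei and Boyd
\cite{KCLB}, in which lines act as separate agents. Obtaining an equilibrium
from common multipliers of shared constraints is an idea of Rosen \cite{Rosen},
and it is combined with splitting in \cite{YP,BG}.

\subsection{Scope and Contributions}

Theorem~\ref{th:counter} gives an instance that satisfies the assumptions of
\cite{KEKG} and on which the mechanism does not converge. The whole run is
computed in closed form. Proposition~\ref{pr:five} shows that the failure
persists under a stronger reading of self-sufficiency.
Proposition~\ref{pr:limit} proves part (b) for every run in which the quotes
and the capacity prices converge.

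Theorem~\ref{th:main} recovers both (a) and (b), for the same game and all the
step sizes of \cite{KEKG}, assuming convex costs and joint feasibility. It
concerns a \emph{different update rule}, so it is not a proof of
\cite[Theorem~1]{KEKG}. The argument needs no separation of time scales, no
separate analysis of capacity prices and no sensitivity theory. Its only cited
ingredient is the optimality condition for a convex function on polyhedra. We
claim no novelty for the splitting method. What we add is a formulation whose
limit is an equilibrium of this particular game, with explicit capacity prices.

\section{The Original Mechanism for Trading Flexibility in Intraday Markets}

\subsection{Chance-constrained Market Clearing}

We recall the model of \cite{KEKG} and keep its equation numbers (1)--(8).
Buses are numbered globally, so that a bus determines its area. For an area
$a\in\mc A$, the set $\mc T_a$ consists of the tie-lines $(i,j)$ with $i$ in
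$a$. The operator chooses $u_a=(\Delta P_a,\Delta T_a,\theta_a)$: adjustments
to the day-ahead (DA) generation and exports, and its bus angles. Given the
neighbors' angles $\theta_j$ and prices $\delta_{ji}$, and capacity prices
$\mu_{ij}=\mu_{ji}\ge0$, it minimizes
\begin{equation}\label{eq:V}
V_a=C_a(\Delta P_a)+\!\!\sum_{(i,j)\in\mc T_a}\!\!
\Big(\frac{\mu_{ij}}2|\Delta T_{ij}|-\delta_{ji}\Delta T_{ij}\Big)
\end{equation}
subject to
\begin{align}
&M_aP_a-B_a\theta_a-R_aT_a\ge D_a,\qquad(\alpha_a)\label{eq:bal}\\
&\underline P_a\le P_a\le\overline P_a,\label{eq:gen}\\
&\underline R_a\le\Delta P_a\le\overline R_a,\label{eq:ramp}\\
&|\theta_i-\theta_j|/x_{ij}\le\overline H_{ij}
 \quad\text{on internal lines},\label{eq:line}\\
&T_{ij}=(\theta_i-\theta_j)/\bar x_{ij}
 \quad\text{for }(i,j)\in\mc T_a,\label{eq:tie}\\
&\mathbf 1^\top P_a-\mathbf 1^\top T_a\ge q_a,\qquad(\gamma_a)\label{eq:chance}\\
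&\theta_1=0\quad\text{if bus 1 lies in }a.\label{eq:slack}
\end{align}
Here $P_a=P_a^\DA+\Delta P_a$ and $T_a=T_a^\DA+\Delta T_a$, with
$T^\DA_{ji}=-T^\DA_{ij}$. The cost $C_a$ is a sum of generator costs, each a
convex function $\mathbb R\to\mathbb R$. The matrices $M_a$ and $R_a$ assign
generators and tie-lines to buses, $B_a$ is the weighted Laplacian of the
internal lines, and the reactances $x_{ij},\bar x_{ij}$ are positive. The
vector $D_a$ is the net-demand forecast. Constraint \eqref{eq:chance} is the
chance constraint, written in terms of the required quantile $q_a$ of total
net-demand. Multipliers are shown in parentheses.

For a tie-line of capacity $\overline T_{ij}$, we call
$r_{ij}=\overline T_{ij}-|T^\DA_{ij}|$ its \emph{capacity margin}.

\subsection{Intraday Market Coupling Game}

\begin{definition}\label{def:NE}
A profile $(u_a,\delta_a)_{a\in\mc A}$ is a Nash equilibrium with capacity
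prices $\mu$ if every $u_a$ solves \eqref{eq:V}--\eqref{eq:slack} for the data
$(\theta_{-a},\delta_{-a},\mu)$.
\end{definition}

\subsection{Decentralized Iterative Mechanism}

Let $x=(\Delta T,\theta,\delta)$. \emph{Algorithm~1} of \cite{KEKG} starts from
some $x^0$ and from $\mu^0=0$. Round $k\ge1$ has three steps.
\begin{enumerate}
\item (\emph{Replies}) Each area solves \eqref{eq:V}--\eqref{eq:slack} with the
data of round $k-1$. Its reply $\hat x_a^k$ consists of the optimal flows and
angles and of the prices $\hat\delta_{ij}=\hat\alpha_i+\hat\gamma_a$; see
\cite[eq.~(24) and Appendix~E]{KEKG}.
\item (\emph{Averaging})
\begin{equation}\label{eq:avg}
x^k=(1-\rho_k)x^{k-1}+\rho_k\hat x^k.
\end{equation}
\item (\emph{Capacity prices}) With a fixed $\beta\in(0,1)$,
\begin{equation}\label{eq:mu}
\mu^k_{ij}=\Big[\mu^{k-1}_{ij}+\beta\Big(
\tfrac{|\Delta T^k_{ij}|+|\Delta T^k_{ji}|}2-r_{ij}\Big)\Big]_+ .
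\end{equation}
\end{enumerate}
The steps $\rho_k\in(0,1]$ are \emph{admissible} if $\sum_k\rho_k=\infty$ and
$\sum_k\rho_k^2<\infty$.

\subsection{Failure of Convergence}

The hypotheses of \cite[Theorem~1]{KEKG} are admissible steps and the
following.

\begin{assumption}\label{as:old}
All generator costs are strictly convex, and every area can serve its own
demand without trading flexibility.
\end{assumption}

Our \emph{three-bus instance} is the path $1-2-3$, in which each bus is an
area. Both tie-lines have $\bar x=\overline T=1$ and $T^\DA=0$. Bus $i$ has one
generator with $P_i^\DA=2$, limits $0\le P_i\le4$ and $|\Delta P_i|\le1$, and
cost
\begin{equation}\label{eq:cost}
2\Delta P_i+\frac{(\Delta P_i)^2}{2s_i},
\end{equation}
where $(s_1,s_2,s_3)=(1,4,15)$. We take $(q_1,q_2,q_3)=(2+d,2,2)$ with a
shortfall $d\in(0,1)$, and any $D_a\le q_a$. Demand may therefore be random or
deterministic. Assumption~\ref{as:old} holds, since $\Delta P=(d,0,0)$,
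$\Delta T=0$, $\theta=0$ is feasible. The \emph{DA point} is $\Delta T=0$,
$\theta=0$, with every $\delta_{ij}=2$.

\begin{theorem}\label{th:counter}
Let the steps be admissible, let $\beta\in(0,1)$, and let
$0<d<\frac1{165}\exp(-\frac52\sum_k\rho_k^2)$. Run Algorithm~1 on the three-bus
instance from the DA point. Then every reply exists and is unique, $\mu^k=0$
for all $k$, and $\{x^k\}$ is bounded, but
\[
\limsup_k\Delta T^k_{21}-\liminf_k\Delta T^k_{21}>\tfrac32\,d .
\]
In particular, \cite[Theorem~1(a)]{KEKG} is false.
\end{theorem}
\begin{proof}
See Appendix~\ref{ap:counter}.
\end{proof}

\begin{RK}
The argument in \cite[Appendix~B]{KEKG} infers that $\{x^k\}$ is Cauchy from
$\|x^{k+n}-x^k\|\to0$ for each fixed $n$. This would require uniformity in $n$.
In the run above the capacity prices converge, the replies are affine in the
quotes, and $\|x^{k+n}-x^k\|\to0$ for each $n$. Yet $x^k$ circles an
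equilibrium forever, at a speed that tends to zero.
\end{RK}

In the three-bus instance the slack bus lies on a tie-line, so area~1 cannot
refuse the flow that its neighbor's angle imposes. One might read
Assumption~\ref{as:old} as saying that refusal is possible in every round. This
does not save the theorem.

\begin{proposition}\label{pr:five}
There is a five-bus instance satisfying Assumption~\ref{as:old} with the
following property. For all admissible steps and all $\beta\in(0,1)$,
Algorithm~1 fails to converge from some starting points arbitrarily close to an
equilibrium, although $\Delta T_a=0$ is feasible for every area in every round.
\end{proposition}
\begin{proof}
See Appendix~\ref{ap:five}.
\end{proof}

\begin{RK}
When a margin $r_{ij}$ is zero, the capacity price can also diverge, contrary
to \cite[Lemma~1]{KEKG}. Take two one-bus areas with $\bar x=1$ and
$T^\DA_{21}=\overline T=1$, whose demand is met exactly by the DA schedule.
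Give area~1 the marginal cost $4+\Delta P_1$ on $|\Delta P_1|\le2$, and area~2
the marginal cost $2+\Delta P_2$ on $|\Delta P_2|\le1$. Let $\rho_k=1/(k+1)$
and start from $\Delta T=0$, $\theta=(0,1)$, $(\delta_{12},\delta_{21})=(4,2)$.
By induction, $\Delta T^k_{21}=\theta_2^k-1\in[0,1]$ and
$\delta_{12}^k\in[3,4]$. Indeed, area~1 replies with the price
$4-\Delta T_{21}^{k-1}$, and area~2 replies with an adjustment in $[0,1]$. The
first of these adjustments is $1$, so $\Delta T^k_{21}\ge1/(k+1)$. By
\eqref{eq:mu}, $\mu^k\to\infty$.
\end{RK}

What survives is part (b), with convergence as a hypothesis. We use one
elementary fact about averaging, here and in Section~\ref{se:new}.

\begin{lemma}\label{le:avg}
Let $u^k=(1-\rho_k)u^{k-1}+\rho_k\hat u^k$ in $\mathbb R^n$, where
$\rho_k\in(0,1]$ and $\sum_k\rho_k=\infty$. For every convex
$h:\mathbb R^n\to\mathbb R$,
$\limsup_k h(u^k)\le\limsup_k h(\hat u^k)$.
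\end{lemma}
\begin{proof}
If $h(\hat u^k)\le c$ for all $k\ge k_0$, then
$h(u^k)-c\le(1-\rho_k)(h(u^{k-1})-c)$ for those $k$, and
$\prod_{k\ge k_0}(1-\rho_k)=0$.
\end{proof}

\begin{proposition}\label{pr:limit}
Consider a run of Algorithm~1 with admissible steps in which all replies exist
and $(x^k,\mu^k)\to(x^\infty,\mu^\infty)$. Then $x^\infty$, with a suitable
dispatch $\Delta P^\infty$, is a Nash equilibrium with capacity prices
$\mu^\infty$, and $|\Delta T^\infty_{ij}|\le r_{ij}$ on every tie-line.
\end{proposition}
\begin{proof}
See Appendix~\ref{ap:limit}.
\end{proof}

\section{A Modified Mechanism for Trading Flexibility}\label{se:new}

\subsection{Separating Areas from Tie-lines}

For each end of a tie-line, introduce the rescaled angle
\begin{equation}\label{eq:phi}
\phi_{ij}=2\theta_i/\bar x_{ij}-T^\DA_{ij}.
\end{equation}
Then \eqref{eq:tie} reads $\Delta T_{ij}=(\phi_{ij}-\phi_{ji})/2$. Put
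$y_a=(u_a,\phi_a)$, and let $X_a$ be the polyhedron defined by \eqref{eq:phi}
and all of \eqref{eq:bal}--\eqref{eq:slack} except \eqref{eq:tie}. It involves
only the data of area $a$. Let $X=\prod_aX_a$ and
$C(y)=\sum_aC_a(\Delta P_a)$.

Let $K$ be the polyhedron of all $y$ such that, on every tie-line,
\begin{equation}\label{eq:K}
(\Delta T_{ij},\Delta T_{ji},\phi_{ij},\phi_{ji})=(t,-t,v+t,v-t)
\end{equation}
for some $|t|\le r_{ij}$ and $v\in\mathbb R$. The coordinates $\Delta P$ and
$\theta$ are unrestricted in $K$. Thus $X\cap K$ is the set of profiles that
satisfy \eqref{eq:bal}--\eqref{eq:slack} in all areas at once and respect the
capacity margins.

The Euclidean projection $\Pi_Kw$ is explicit, because the directions of $t$
and $v$ in \eqref{eq:K} are orthogonal. If $w_1,\dots,w_4$ are the entries of
$w$ in the four positions \eqref{eq:K}, then $v=(w_3+w_4)/2$, and $t$ is
$(w_1-w_2+w_3-w_4)/4$ clipped to $[-r_{ij},r_{ij}]$. The other coordinates are
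unchanged.

\subsection{Decentralized Iterative Mechanism}

Each coordinate of $y$ carries a price, and $p$ is the vector of these prices.
We write $\delta_{ij}$ for the price of $\Delta T_{ij}$ and $\sigma_{ij}$ for
the price of $\phi_{ij}$. The prices of $\Delta P_a$ and $\theta_a$ are
internal to area $a$. \emph{Algorithm~2} fixes $\beta>0$, starts from any
$(y^0,p^0)$, and repeats the following steps.
\begin{enumerate}
\item (\emph{Information exchange}) The two ends of each tie-line exchange
their values of $(\Delta T_{ij},\phi_{ij},\delta_{ij},\sigma_{ij})$. With
$w^{k-1}=y^{k-1}-p^{k-1}/\beta$, each area computes its own part of
\begin{equation}\label{eq:prop}
\tilde y=\Pi_Kw^{k-1},\qquad\tilde p=\beta(\tilde y-w^{k-1}).
\end{equation}
\item (\emph{Replies}) Each area computes
\begin{align}
\hat y_a&=\argmin_{y_a\in X_a}\Big\{C_a-\ip{\tilde p_a}{y_a}
 +\tfrac\beta2\|y_a-\tilde y_a\|^2\Big\},\label{eq:prox}\\
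\hat p_a&=\tilde p_a-\beta(\hat y_a-\tilde y_a).\label{eq:price}
\end{align}
\item (\emph{Averaging})
\[
(y^k,p^k)=(1-\rho_k)(y^{k-1},p^{k-1})+\rho_k(\hat y,\hat p).
\]
\item (\emph{Capacity prices}) Set $\mu_{ij}^k=2|m_{ij}^k|$, where
\begin{equation}\label{eq:m}
m_{ij}=\delta_{ji}-\delta_{ij}+\sigma_{ji}-\sigma_{ij}.
\end{equation}
\end{enumerate}
Compared with Algorithm~1, each area announces one more number per tie-line.
It is no longer bound by \eqref{eq:tie} during the negotiation, and instead
pays a quadratic penalty for departing from the proposal $\tilde y$. The
capacity price is read off the quotes and does not feed back into the
iteration.

\subsection{Convergence}

\begin{assumption}\label{as:new}
The generator costs are convex, and $X\cap K\ne\emptyset$.
\end{assumption}

\begin{RK}
We have $X\cap K\ne\emptyset$ if the DA flows are within capacity and every
area can serve its demand with its tie-line flows and boundary angles held at
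their DA values. By Proposition~\ref{pr:limit}, the condition also holds on
every instance where the quotes and capacity prices of Algorithm~1 converge. It
therefore excludes no instance on which the conclusion of
\cite[Theorem~1]{KEKG} is true.
\end{RK}

The proof of the next theorem has three steps.
\begin{itemize}
\item Prices that clear all areas and all tie-lines exist.
\item Steps 1) and 2) do not increase distances in the variable $y-p/\beta$, so
averaging leads to such prices.
\item At such prices, no operator gains by deviating in the original game.
\end{itemize}

\begin{theorem}\label{th:main}
Let Assumption~\ref{as:new} hold, let $\beta>0$, and let $\rho_k\in(0,1]$
satisfy $\sum_k\rho_k(1-\rho_k)=\infty$, as all admissible steps do. Run
Algorithm~2 from any starting point.

(a) The sequence $(y^k,p^k,\mu^k)$ converges. In particular,
$x^k=(\Delta T^k,\theta^k,\delta^k)$ converges.

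(b) The limit is a Nash equilibrium with capacity prices $\mu^\infty$, in the
sense of Definition~\ref{def:NE}. On every tie-line,
$\mu_{ij}^\infty(|\Delta T^\infty_{ij}|-r_{ij})=0$. Moreover,
$\delta^\infty_{ij}=\alpha_i+\gamma_a$ for optimal multipliers of the limiting
problems \eqref{eq:V}--\eqref{eq:slack}.
\end{theorem}
\begin{proof}
See Appendix~\ref{ap:main}.
\end{proof}

\begin{corollary}
Under the hypotheses of Theorem~\ref{th:main}, the limit satisfies
$T^\infty_{ij}=-T^\infty_{ji}$ and minimizes the total cost $C$ over $X\cap K$.
\end{corollary}
\begin{proof}
The limit has properties (A) and (L) of Appendix~\ref{ap:main}. Hence
$y^\infty\in X\cap K$, and every $y\in X\cap K$ satisfies
$C(y)-C(y^\infty)\ge\ip{p^\infty}{y-y^\infty}\ge0$.
\end{proof}

\begin{RK}
The set $K$ uses the limit $|T^\DA|+|\Delta T|\le\overline T$, which is the one
priced by \eqref{eq:mu}. The centralized benchmark of \cite{KEKG} uses
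$|T^\DA+\Delta T|\le\overline T$. The two agree when $T^\DA=0$. In general we
claim efficiency only for the former.
\end{RK}

\section{Conclusion}

Strict convexity, self-sufficiency and diminishing steps do not make the
mechanism of \cite{KEKG} converge, even on three buses without congestion. When
its quotes and capacity prices do converge, the limit is a Nash equilibrium.
With a proximal local problem and one more quoted price per tie-line end,
convergence to an equilibrium of the same game holds for every convex and
jointly feasible instance.

\appendices

\section{The Proof of Theorem \ref{th:counter}}\label{ap:counter}

\subsection{The Replies}

Suppose that $\mu=0$, $\theta_1=0$, and area $a$ quotes the price $2+\pi_a$ on
each of its tie-lines. Put $z=(\pi_1,\pi_2,\pi_3,\theta_2,\theta_3)$, and
suppose that $\|z\|_\infty<1/15$. Note that $d<1/15$ as well.

For a one-bus area, \eqref{eq:bal} and \eqref{eq:chance} together say
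\[
\Delta P_a-\sum_j\Delta T_{aj}\ge d_a,\qquad(d_1,d_2,d_3)=(d,0,0).
\]
The multiplier of this inequality is
$\hat\alpha_a+\hat\gamma_a=:2+\hat\pi_a$. Eliminate the flows by
\eqref{eq:tie}, and ignore \eqref{eq:gen}--\eqref{eq:ramp} for the moment.
Stationarity in $\Delta P_a$ gives $\Delta\hat P_a=s_a\hat\pi_a$. For $a=2,3$,
stationarity in $\theta_a$ says that $\hat\pi_a$ is the mean of the neighbors'
$\pi_j$. With $\hat\theta_1=0$ and the binding balances
$s_a\hat\pi_a=d_a+\sum_j(\hat\theta_a-\theta_j)$, we obtain
\begin{equation}\label{eq:reply}
\begin{gathered}
\hat\pi_1=d-\theta_2,\qquad\hat\pi_2=\tfrac12(\pi_1+\pi_3),\qquad
\hat\pi_3=\pi_2,\\
\hat\theta_2=\tfrac12\theta_3+\pi_1+\pi_3,\qquad
\hat\theta_3=\theta_2+15\pi_2 .
\end{gathered}
\end{equation}
At this point all $|\Delta\hat P_a|$ and $|\Delta\hat T_{aj}|$ are less than
$1$, and all multipliers $2+\hat\pi_a$ are positive. So the ignored bounds are
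slack, the KKT conditions hold, and the point is optimal.

It is the only reply. Strict convexity determines $\Delta\hat P_a$, and
stationarity then determines $\hat\alpha_a+\hat\gamma_a$. Since this is
positive, the balance binds, which determines the angle and the flows.

\subsection{The Affine Recursion}

Write \eqref{eq:reply} as $\hat z=Qz+(d,0,0,0,0)$. It has the fixed point
$\frac d{20}e$, where $e=(1,1,1,19,34)$. Let $\ii=\sqrt{-1}$. Substitution
shows that $Qv_\lambda=\lambda v_\lambda$ for
\[
v_\lambda=(2\lambda^2-1,\ \lambda,\ 1,\ \lambda-2\lambda^3,\ 16-2\lambda^2)
\]
whenever $\lambda^4=-4$, that is, for $\lambda=\pm1\pm\ii$. Also $Qv_0=0$ for
$v_0=(1,0,-1,0,0)$.

For the four roots put $c_\lambda=(1+\lambda)(9-\lambda^2)/16$. Summed over
these roots, $c_\lambda\lambda^n$ gives $\frac94,1,1,-9$ for $n=0,1,2,3$. With
$c_0=\frac54$, it follows that $e=\sum_\lambda c_\lambda v_\lambda$, the sum
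now being over all five eigenvalues. Hence averaging the replies
\eqref{eq:reply} from $z^0=0$ gives
\begin{equation}\label{eq:orbit}
z^k=\frac d{20}\Big(e-\sum_\lambda c_\lambda\,\zeta_k(\lambda)\,v_\lambda\Big),
\end{equation}
where $\zeta_k(\lambda)=\prod_{l\le k}\big(1+\rho_l(\lambda-1)\big)$.

Since $|\lambda-1|^2\le5$, we have
\begin{equation}\label{eq:mod}
|1+\rho(\lambda-1)|^2\le\exp\big(2\rho(\RE\lambda-1)+5\rho^2\big).
\end{equation}
So $|\zeta_k(\lambda)|\le G:=\exp(\frac52\sum_l\rho_l^2)$. As $|c_\lambda|\le2$
and $\|v_\lambda\|_\infty\le17$, it follows that
\[
\|z^k\|_\infty\le\tfrac d{20}(34+170G)<11Gd<\tfrac1{15}.
\]
By induction, \eqref{eq:orbit} is therefore the actual run. Indeed, the reply
in round $k$ is \eqref{eq:reply}. Each $\Delta T_{ij}^k$ is an average of
numbers in $(-1,1)$, so \eqref{eq:mu} keeps $\mu^k=0$. The conditions
$\theta_1=0$ and $\delta_{21}=\delta_{23}$ are preserved.

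\subsection{The Oscillation}

By \eqref{eq:mod} and $\sum_l\rho_l=\infty$, we have $\zeta_k(\lambda)\to0$ for
$\lambda=0$ and $\lambda=-1\pm\ii$. The two remaining terms of
\eqref{eq:orbit} are conjugate, and involve
\begin{equation}\label{eq:zeta}
\zeta_k:=\zeta_k(1+\ii)=\prod_{l\le k}(1+\ii\rho_l).
\end{equation}
Here $1\le|\zeta_k|\le G$. The argument $\sum_{l\le k}\arctan\rho_l$ tends to
infinity with increments that tend to zero. Hence every point of the unit
circle is a limit point of $\zeta_k/|\zeta_k|$.

Since $\theta_1=0$ throughout, $\Delta T_{21}^k=\theta_2^k$. For
$\lambda=1+\ii$ we have $c_\lambda(\lambda-2\lambda^3)=5(23-7\ii)/16$. Thus
\[
\Delta T^k_{21}=\frac{19d}{20}-\frac d{32}\RE\big((23-7\ii)\zeta_k\big)+o(1).
\]
Because $|23-7\ii|^2=578>24^2$, the upper and lower limits differ by more than
$2\cdot24d/32=3d/2$. \hfill$\square$

\section{The Proof of Proposition \ref{pr:five}}\label{ap:five}

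Take the path $1-2-3-4-5$ with areas $\{1,2\}$, $\{3,4\}$, $\{5\}$. All
reactances and line capacities are $1$, and $T^\DA=0$. Every bus has
deterministic demand $2$ and a generator as in \eqref{eq:cost}, with the same
limits, where now
\[
s=(4,\,4,\,4,\,309,\,529).
\]
Assumption~\ref{as:old} holds, and the DA point is an equilibrium. Each of the
buses $2,\dots,5$ lies on one tie-line. Write $2+\pi_i$ for the price at bus
$i$; the value $\pi_1$ is never quoted.

Let $\mu=0$ and let the quotes be near the DA point. Consider the equations
\begin{equation}\label{eq:five}
\begin{gathered}
s_i\hat\pi_i=\sum_{j\sim i}(\hat\theta_i-\theta_j^\circ)\ \ (\text{all }i),
\qquad\hat\theta_1=0,\\
\sum_{j\sim i}(\hat\pi_i-\pi_j^\circ)=0\ \ (i\ne1).
\end{gathered}
\end{equation}
The sums run over adjacent buses. A circle denotes the new value if $j$ is in
the area of $i$, and the quoted value otherwise. A small solution of
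\eqref{eq:five} satisfies the KKT conditions, with
$\Delta\hat P_i=s_i\hat\pi_i$, $\hat\alpha_i=2+\hat\pi_i>0$ and
$\hat\gamma_a=0$. As in Appendix~\ref{ap:counter}, it is the only reply: strict
convexity determines $\Delta\hat P$, stationarity determines
$\hat\alpha_i+\hat\gamma_a$, and the binding nodal balances determine the
angles.

Let $\lambda=1+\ii$ and $S=\operatorname{diag}(s)$. Let $L$ be the symmetric
tridiagonal matrix with diagonal $(1,2,2,2,1)$ and off-diagonal
$(-1,-1/\lambda,-1,-1/\lambda)$. Complex vectors $(\pi,\theta)=(v,\vartheta)$
and $(\hat\pi,\hat\theta)=\lambda(v,\vartheta)$ satisfy \eqref{eq:five} exactly
when
\[
L\vartheta=Sv,\qquad\vartheta_1=0,\qquad(Lv)_i=0\ \ (i\ne1).
\]
The last condition holds for
\[
v=(-12+23\ii,\ -4+12\ii,\ 3+5\ii,\ 2+2\ii,\ 2).
\]
The squares of these entries are $-385-552\ii$, $-128-96\ii$, $-16+30\ii$,
$8\ii$ and $4$, so $v^\top Sv=0$. Put $\vartheta_1=0$, and solve the first four
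rows of $L\vartheta=Sv$ successively for $\vartheta_2,\dots,\vartheta_5$. The
fifth row then holds as well, because $v_5\ne0$ and
\[
v^\top(L\vartheta-Sv)=(Lv)_1\vartheta_1-v^\top Sv=0 .
\]

The system \eqref{eq:five} is real and linear. So for small complex $\zeta$,
the reply to $\RE(\zeta(v,\vartheta))$ is $\RE(\lambda\zeta(v,\vartheta))$.
Start from $(\pi,\theta)=\varepsilon\RE(v,\vartheta)$ and $\Delta T=0$. The
numbers $\zeta_k$ of \eqref{eq:zeta} are bounded. Hence, for small
$\varepsilon>0$, induction shows that all flows are $O(\varepsilon)$, that
$\mu^k=0$, and that
\[
(\pi^k,\theta^k)=\varepsilon\RE\big(\zeta_k(v,\vartheta)\big).
\]
In particular, $\pi_5^k=2\varepsilon\RE\zeta_k$ does not converge.

Finally, in any round an area may set each boundary angle equal to the angle
quoted across the tie-line. This gives $\Delta T_a=0$ and an internal flow of
size $O(\varepsilon)$, which its own generators can balance. \hfill$\square$

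\section{The Proof of Proposition \ref{pr:limit}}\label{ap:limit}

We use Hoffman's bound \cite{Hoffman}: for each matrix $A$ there is a constant
$H$ such that, whenever $\{v:Av\le b\}$ is nonempty, its distance from any $u$
is at most $H\|(Au-b)_+\|$.

Fix an area $a$, and let $\hat u^k$ be its optimal solution in round $k$.
Average $\Delta P_a$ as in \eqref{eq:avg}, starting from $0$. The averages
$u^k=(\Delta P_a^k,\Delta T_a^k,\theta_a^k)$ are bounded; let $u^\infty$ be a
limit point. The violation by $\hat u^k$ of each affine constraint of the
limiting problem tends to zero. By Lemma~\ref{le:avg}, $u^\infty$ is feasible
for that problem.

The flows $\Delta\hat T^k_{ij}$ have a common upper bound $U\ge0$. To see this,
sum \eqref{eq:bal} over a connected component of the area. The angles drop out,
so the total export of the component is bounded above. By \eqref{eq:line} and
\eqref{eq:tie}, the numbers $\bar x_{ij}\Delta\hat T^k_{ij}$ of one component
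differ by bounded amounts, so each is bounded above. Therefore
$\sum|\Delta\hat T_{ij}^k|\le\ell(\hat u^k)$ for the affine function
$\ell(u)=\sum(2U-\Delta T_{ij})$.

Let $V^k$ denote $V_a$ with prices $(\delta^k,\mu^k)$, and let $u$ be feasible
for the limiting problem. By Hoffman's bound, there are points $\check u^k\to u$
with $\check u^k$ feasible in round $k$. For $\varepsilon>0$ and large $k$,
\[
V^\infty(\hat u^k)-\varepsilon\ell(\hat u^k)\le V^{k-1}(\hat u^k)
\le V^{k-1}(\check u^k)\to V^\infty(u).
\]
Apply Lemma~\ref{le:avg} to $V^\infty-\varepsilon\ell$ and let
$\varepsilon\to0$. This gives $V^\infty(u^\infty)\le V^\infty(u)$, so the limit
is a Nash equilibrium.

Constraint \eqref{eq:tie} at both ends gives
$\Delta T^\infty_{ij}=-\Delta T^\infty_{ji}$. Hence \eqref{eq:mu} yields
$\beta(|\Delta T_{ij}^\infty|-r_{ij})\le\lim_k(\mu_{ij}^k-\mu_{ij}^{k-1})=0$.
\hfill$\square$

\section{The Proof of Theorem \ref{th:main}}\label{ap:main}

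\subsection{Preliminaries}

After dividing all costs and prices by $\beta$, we may take $\beta=1$. Consider
two properties of a pair $(y,p)$, one for the areas and one for the lines:
\begin{itemize}
\item[(A)] $y$ minimizes $C-\ip p\cdot$ over $X$;
\item[(L)] $y$ minimizes $\ip p\cdot$ over $K$.
\end{itemize}
A pair with both properties is called \emph{clearing}.

A clearing pair exists. The function $C$ is continuous and depends only on
$\Delta P$. The image of $X\cap K$ in these coordinates is a nonempty bounded
polyhedron, so $C$ has a minimizer $y^*$ on $X\cap K$. We use the standard
optimality condition \cite[Theorem~23.8]{Rock}: if a finite convex function $C$
is minimized at $y^*$ over the intersection of polyhedra $X$ and $K$, then
$g+n_X+n_K=0$ for a subgradient $g$ of $C$ and outward normals $n_X,n_K$ to
$X,K$ at $y^*$. With $p^*=g+n_X=-n_K$, the pair $(y^*,p^*)$ is clearing.

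\subsection{Proof: (a) Convergence}

Regard $\tilde y,\tilde p,\hat y,\hat p$ in
\eqref{eq:prop}--\eqref{eq:price} as functions of $w$. They are well defined,
since \eqref{eq:prox} is strongly convex. The optimality conditions of the
projection and of \eqref{eq:prox} say that $(\tilde y,\tilde p)$ has property
(L) and $(\hat y,\hat p)$ has property (A). By construction,
\begin{equation}\label{eq:id}
\tilde y-\tilde p=w,\qquad\hat y+\hat p=\tilde y+\tilde p .
\end{equation}
With $F(w)=\hat y-\hat p$, the averaging step gives
\[
w^k=(1-\rho_k)w^{k-1}+\rho_kF(w^{k-1}).
\]
If $(y,p)$ is clearing and $w=y-p$, then (L) gives
$(\tilde y,\tilde p)=(y,p)$, and (A) then gives $(\hat y,\hat p)=(y,p)$. So $F$
has a fixed point. Conversely, if $F(w)=w$, then \eqref{eq:id} gives
$(\hat y,\hat p)=(\tilde y,\tilde p)$, and this pair is clearing.

Let $[\,\cdot\,]$ denote the difference between the values of a quantity at two
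inputs $w$. Adding the two minimality inequalities in (A) gives
$\ip{[\hat y]}{[\hat p]}\ge0$. In the same way, (L) gives
$\ip{[\tilde y]}{[\tilde p]}\le0$. With \eqref{eq:id},
\begin{align*}
\|[F]\|^2&\le\|[\hat y]\|^2+\|[\hat p]\|^2\le\|[\hat y+\hat p]\|^2\\
&=\|[\tilde y+\tilde p]\|^2\le\|[\tilde y-\tilde p]\|^2=\|[w]\|^2 .
\end{align*}
Thus both $F$ and $w\mapsto(\hat y,\hat p)$ are $1$-Lipschitz.

For any fixed point $w^*$ of $F$, expanding the square now gives
\begin{multline}\label{eq:fejer}
\|w^k-w^*\|^2\le\|w^{k-1}-w^*\|^2\\
-\rho_k(1-\rho_k)\|F(w^{k-1})-w^{k-1}\|^2 .
\end{multline}
So $\{w^k\}$ is bounded, and $\liminf_k\|F(w^k)-w^k\|=0$ because
$\sum_k\rho_k(1-\rho_k)=\infty$. Some subsequence therefore converges to a
fixed point $w^\infty$. By \eqref{eq:fejer} with $w^*=w^\infty$, the whole
sequence converges to it.

By continuity, the replies $(\hat y,\hat p)$ converge to a clearing pair
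$(y^\infty,p^\infty)$. Lemma~\ref{le:avg}, with $h$ the distance to this pair,
gives $(y^k,p^k)\to(y^\infty,p^\infty)$. Then $\mu^k$ converges by
\eqref{eq:m}.

\subsection{Proof: (b) Limit is Nash Equilibrium}

All prices below are limiting values. On $K$, a tie-line contributes
$-m_{ij}t+(\sigma_{ij}+\sigma_{ji})v$ to $\ip py$, in the notation of
\eqref{eq:K}. The variables $v$, $\Delta P$ and $\theta$ are free in $K$. So
(L) forces $\sigma_{ji}=-\sigma_{ij}$ and zero prices on $\Delta P$ and
$\theta$. Minimizing over $|t|\le r_{ij}$ gives
\begin{equation}\label{eq:cs}
m_{ij}\Delta T_{ij}^\infty=|m_{ij}|\,|\Delta T_{ij}^\infty|=|m_{ij}|\,r_{ij}.
\end{equation}
This proves $\mu_{ij}(|\Delta T_{ij}^\infty|-r_{ij})=0$.

Fix an area $a$ and the angles $\theta_{-a}^\infty$. Let
$E_{ij}=T_{ij}-(\theta_i-\theta_j^\infty)/\bar x_{ij}$ be the residual of
\eqref{eq:tie}. By \eqref{eq:phi}, $2E_{ij}=2\Delta T_{ij}-\phi_{ij}$ up to a
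constant. By \eqref{eq:m}, $\delta_{ji}=\delta_{ij}+2\sigma_{ij}+m_{ij}$. Hence,
up to a constant and with sums over $\mc T_a$,
\begin{multline}\label{eq:split}
V_a+\sum2\sigma_{ij}E_{ij}=\big(C_a-\ip{p_a}{y_a}\big)\\
+\sum\big(|m_{ij}|\,|\Delta T_{ij}|-m_{ij}\Delta T_{ij}\big).
\end{multline}
On $X_a$, the first term on the right is minimized at $y_a^\infty$, by (A). The
second is nonnegative and vanishes at $y_a^\infty$, by \eqref{eq:cs}. The
feasible set of \eqref{eq:V}--\eqref{eq:slack} corresponds to the part of $X_a$
where all $E_{ij}=0$, and this part contains $y_a^\infty$ because
$y^\infty\in X\cap K$. So $u_a^\infty$ minimizes $V_a$ on the feasible set,
which is the Nash property.

It remains to identify the prices. Substitute \eqref{eq:phi} in problem (A) for
area $a$, and take optimal multipliers for its linear constraints. Among those
constraints, $\Delta T_{ij}$ occurs only in \eqref{eq:bal} and
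\eqref{eq:chance}, so stationarity reads $\delta_{ij}=\alpha_i+\gamma_a$. By
\eqref{eq:split}, the same multipliers, together with $2\sigma_{ij}$ for
\eqref{eq:tie}, are optimal for \eqref{eq:V}--\eqref{eq:slack}.
\hfill$\square$

\end{document}
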